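# Latent Feature Peeling and the $K^{8/5}$ Low-Degree Sample Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent feature model (LFM), each observation is a noisy sum of a subset of $K$ unknown feature vectors. We study how many samples are needed to recover these subsets efficiently. We assume that features occur independently, with frequencies drawn from a bounded density that is continuous and positive at $1/2$. For linearly independent feature vectors and sufficiently small Gaussian noise, we give a polynomial-time algorithm that recovers the whole binary incidence matrix, up to permuting and complementing columns, from $\tilde O(K^{8/5})$ samples. We match this exponent with a lower bound for low-degree polynomials. In the linear-Gaussian model with $K^{8/5-\delta}$ samples, no polynomial of degree $K^{\delta/6}$ estimates a six-sample overlap of the nearly balanced features appreciably better than the constant zero. This holds in every dimension, and even without noise. The lower bound also applies to the Indian Buffet Process (IBP), with its mass parameter in place of $K$, and the upper bound applies to the IBP with its rarest features removed.

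## 1. Introduction

A mixture model explains an observation by one hidden class. The latent feature model of (Griffiths & Ghahramani, 2005) explains it by a set of hidden features, such as the objects in an image or the interests of a user. Its value lies in the features being interpretable, so one wants to recover the features that actually generated the data. In the standard generative version, each feature receives a random frequency and then occurs independently with that frequency. Beta–Bernoulli models and the IBP both have this form.

Recovery is difficult because the unknown incidence matrix is binary. Sampling and local search (Doshi-Velez & Ghahramani, 2009; Broderick et al., 2013) come with no polynomial-time guarantee. The methods of (Slawski et al., 2013; Jaffe et al., 2018) have guarantees, but their running time is in general exponential in the number $K$ of features. The spectral method of (Tung & Smola, 2014) is efficient, but its sample bound is a high-degree polynomial.

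This led (Yen et al., 2017) to seek a method that is economical in both time and samples. Their Latent Feature Lasso attains small *risk* with a number of samples nearly linear in $K$, by using more than $K$ features. Their *recovery* theorem, however, concerns the exact optimum of a convex program with exponentially many atoms. It leaves open how many samples efficient recovery requires.

Later methods need about $K^2$ samples, or special observations. The semidefinite method of (Kueng & Tropp, 2019) uses a rank condition that can hold only with $\Omega(K^2)$ samples; see (Luh, 2026) for the exact threshold for random signs. For independent component analysis (ICA) with kurtosis bounded away from zero, (Auddy & Yuan, 2023) give an algorithm using about $K^2$ samples. They also give a low-degree lower bound for the worst case over source distributions. The method of (Gu et al., 2026) needs observations that contain exactly one feature, which are exponentially rare in our setting.

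In this work, we show that for the usual continuous frequency priors the relevant exponent is $8/5$.

- **Algorithm.** For independent features that are not extremely rare, full-rank feature vectors and small noise, *Latent Feature Peeling* recovers the incidence matrix in polynomial time. Its sample bound is an explicit function of the frequencies (Theorem 1). It is $\tilde O(K^{8/5})$ for every fixed Beta$(a,b)$ prior with $a,b\ge1$.
- **Lower bound.** Below this exponent, low-degree polynomials fail to estimate an overlap statistic of the features with frequency near $1/2$, even when all other features are revealed (Theorem 2). The bound holds for the linear-Gaussian model itself, with or without noise.
- **General priors.** If the prior puts mass of order $t^\beta$ within distance $t$ of $1/2$, with $0<\beta\le4/3$, and is not concentrated near $0$ or $1$, the two bounds meet at the exponent $8/(4+\beta)$ (Theorem 3).

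## 2. Problem Setup

We observe $N$ independent copies of
$$x=w_0+W^Tz+\sigma e,\qquad e\sim N(0,I_D),$$
where $W\in\mathbb R^{K\times D}$, $w_0$ is an offset, and the coordinates $z_k\sim Bern(\pi_k)$ are independent. The samples form the rows of $X\in\mathbb R^{N\times D}$, and their incidence vectors form the rows of $Z\in\{0,1\}^{N\times K}$.

To *recover* $Z$ means to find it up to permuting and complementing columns, which are symmetries of the model. Least squares then estimates $W$ as accurately as if $Z$ had been observed. The *linear-Gaussian model* is the case where $w_0=0$ and $W$ has independent $N(0,1)$ entries.

Feature $k$ has variance $v_k=\pi_k(1-\pi_k)$ and *bias* $\xi_k=2\pi_k-1$. Its standardized form $c_k=(z_k-\pi_k)/\sqrt{v_k}$ has skewness $s_k=-\xi_k/\sqrt{v_k}$ and fourth cumulant $s_k^2-2$. Note that $1/v_k=s_k^2+4$. We write $v=\min_kv_k$.

A prior on frequencies has *order* $\beta>0$ if, for all $t\in(0,1]$,
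$$ct^\beta\le P(|2\pi-1|\le t)\le Ct^\beta\qquad\text{and}\qquad P(\pi(1-\pi)\le t)\le Ct. \tag{1}$$
Every bounded density that is continuous and positive at $1/2$ has order 1. Under IBP$(\alpha)$, the frequencies form a Poisson process on $(0,1]$ with intensity $\alpha\,d\pi/\pi$ (Thibaux & Jordan, 2007).

Throughout, $K$ is large, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3. Latent Feature Peeling

We first explain the exponent informally. Separating $j$ features by fourth moments costs about $j^2$ samples. If their bias is about $\epsilon$, separating them by third moments costs about $j^{3/2}/\epsilon^2$. Third moments are therefore cheaper for biased features, but useless for balanced ones.

Because features are binary, an approximate direction is enough to decode a feature exactly. We can then subtract that feature and continue in a smaller dimension. We remove features from the most biased to the least, so that fourth moments are needed only when few remain.

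Let $\epsilon_1\le\dots\le\epsilon_K$ be the sorted values of $|\xi_k|$. The most expensive stage costs
$$N^*(\pi):=\max_{1\le j\le K}\ \min\left\{j^2,\ \frac{j^{3/2}}{\epsilon_j^2}\right\}\ \in\ [K^{3/2},K^2]. \tag{2}$$
For a prior of order 1 we have $\epsilon_j\approx j/K$. The maximum is then at $j\approx K^{4/5}$ and $\epsilon_j\approx K^{-1/5}$, where it is about $K^{8/5}$.

One might also hope to use second moments, since the variances of these $j$ features differ by about $\epsilon_j^2$. That would cost $j/\epsilon_j^4$ samples, which is again $K^{8/5}$. The lower bound has to handle all three orders together.

## 4. Algorithm

The algorithm maintains a set $\mathcal F$ of features, each with a *decoder* that computes $z_k$ or $1-z_k$ from $x$. Every estimate uses a fresh batch of size $n=\lfloor N/\log^2K\rfloor$. We set $N_0=n/\log^{C_1}K$ for a large constant $C_1$.

> **Algorithm 1: Latent Feature Peeling**
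>
> 0: Project onto the top $K$ principal directions and whiten. Set $\mathcal F=\emptyset$.
>
> **while** $j=K-|\mathcal F|>0$ **do**
>
> 1: Regress $x$ on the decoded features. Let $P$ project the residual onto its top $j$ principal directions and whiten it.
>
> 2: Regress again, with residual $r$. Compute $\hat S_3$ and $\hat S_4$ from centered copies $y$ of $Pr$.
>
> 3: If $\|\hat S_3\|\ge\tau:=(j^{3/2}+K)/N_0$, let $\hat S=\hat S_3$. Otherwise let $\hat S=\hat S_4$. Extract directions from $\hat S/\|\hat S\|$ (Section 4.1).
>
> 4: Regress again. For each direction $u$, threshold $u^TPr$ at the midpoint of its range on a batch. Add this decoder to $\mathcal F$.
>
> **end while**

**Centering.** For regressions and moments, we combine three samples into $\tilde x=(2x-x'-x'')/\sqrt6$, and treat their decoded features in the same way. This removes the mean exactly, and preserves the covariance and the independence of the features. It multiplies third cumulants by $1/\sqrt6$ and fourth cumulants by $1/2$.

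**Computing $\hat S_3$ and $\hat S_4$.** Given two batches $(y_i)$ and $(y'_i)$, let $q_i=(y_i\otimes y_i-y_i'\otimes y_i')/\sqrt2$. Define the $j^2\times j^2$ matrices
$$\hat S_3=\frac1{n^2}\sum_{i,l}\langle y_i,y'_l\rangle\,y_iy_i^T\otimes y'_ly_l'^T,\qquad \hat S_4=2\Pi_{\rm sym}-\frac1n\sum_iq_iq_i^T,$$
where $\Pi_{\rm sym}$ projects onto symmetric tensors. The contraction used in $\hat S_3$ comes from tensor PCA (Hopkins et al., 2015). Removing recovered components is classical in ICA (Delfosse & Loubaton, 1995).

**Computing $Z$.** Split the samples into three equal parts. Run Algorithm 1 on each of the first two parts, and use each set of decoders on the other part. Align the two sets by comparing their outputs on the third part.

### 4.1. Direction Extraction

We identify $\mathbb R^{j^2}$ with $j\times j$ matrices. The following procedure adapts the Gaussian rounding of (Ma et al., 2016; Schramm & Steurer, 2017). Its inputs are $\hat S$ and a tolerance $\eta$.

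First, find the covariance $Q$ of a centered Gaussian symmetric matrix $G$ such that $\|Q-\hat S\|\le\eta$ and $EG^2\preceq I$. This is a semidefinite program in $Q$. Then repeat the following $K^{C}$ times:

1. Draw $G$, and let $u_0$ be its top eigenvector.
2. Let $u$ be the top eigenvector of $Q(u_0u_0^T)$.
3. Keep $u$ if $\|Q(uu^T)-\lambda uu^T\|_F\le C\eta$ for some $\lambda\ge1/2$, and $|\langle u,u'\rangle|\le1/2$ for every $u'$ kept earlier.

**Lemma 1.** *Let $o_1,\dots,o_j$ be an orthonormal basis of $\mathbb R^j$, with $j\le K$. Let $S=\sum_k\lambda_k(o_k\otimes o_k)(o_k\otimes o_k)^T$ with $\lambda_k\in[0,1]$, and suppose $\|\hat S-S\|\le\eta$ for a sufficiently small $\eta$. Then every kept vector is within $C\eta$ of some $\pm o_k$ with $\lambda_k\ge1/3$, and no $k$ is repeated. With probability at least $1-e^{-K}$, every $k$ with $\lambda_k\ge1/2$ is found.*

## 5. Analysis

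### 5.1. Parameter Recovery

Our first theorem holds for fixed frequencies and fixed $W$. Running time is counted in arithmetic operations.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Suppose that $W$ has rank $K$, that $v\ge1/(K\log K)$, and that*
$$N^*(\pi)\log^CK\le N\le K^{O(1)},\qquad \sigma\sqrt{1+D/N}\le\frac{\sigma_{\min}(W)\sqrt v}{\log^CK}. \tag{3}$$
*Given $X$ and $K$, Latent Feature Peeling runs in time polynomial in $N$ and $D$, and recovers $Z$ with probability $1-K^{-\omega(1)}$.*

The algorithm does not need to know the frequencies or their prior. Without noise, the guarantee does not depend on the conditioning of $W$. It also covers features with $v_k=1/6$, whose fourth cumulant vanishes.

### 5.2. Identifiability

Without a limit on time, far fewer samples suffice. We record the standard argument for comparison. The enumeration is that of (Slawski et al., 2013).

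**Proposition 1.** *Suppose that $\sigma=0$, $W$ has rank $K$, and all $\pi_k\in[\pi_0,1-\pi_0]$. If $N\ge CK/\pi_0^2$, then $Z$ can be recovered in time $2^K\mathrm{poly}(N,D)$ with probability $1-e^{-cK}$.*

### 5.3. Low-Degree Lower Bound

We follow (Schramm & Wein, 2022) and ask how well a polynomial in the data can estimate a scalar function of the hidden structure. Call feature $k$ *balanced* if $|\xi_k|\le\frac12N^{-1/8}$. Let $J$ be the number of balanced features, and define their overlap on the first six samples by
$$T=\sum_{k\text{ balanced}}\ \prod_{a=1}^6 2(Z_{ak}-\pi_k).$$
This quantity is invariant under the symmetries of the model. The constant estimate $0$ has mean squared error $ET^2\asymp EJ$. Knowing a single balanced column and its frequency would reduce this error by a constant. The next theorem shows that low-degree polynomials gain less than that.

**Theorem 2.** *Consider the linear-Gaussian model with any $D\ge1$, $\sigma\ge0$ and $N\ge6$, and with i.i.d. frequencies from a prior of order $\beta$. There is a constant $C$, depending only on the prior, such that if $d\ge 1$ and*
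$$K\ge Cd^3N^{(4+\beta)/8},$$
*then every polynomial $f$ of degree at most $2d$ satisfies*
$$E(f(X)-T)^2\ge ET^2-\frac{C}{EJ},\qquad\text{where } EJ\asymp KN^{-\beta/8}.$$
*The coefficients of $f$ may depend arbitrarily on $J$ and on the columns and frequencies of all features that are not balanced. The same statement holds for IBP$(\alpha)$, with $\beta=1$ and $\alpha$ in place of $K$.*

The proof reduces to polynomials in $ZZ^T$, the matrix on which the convex formulation of (Yen et al., 2017) is built. This matrix is a sum of independent terms, one per feature. We use a general bound for such sums.

Let $\Phi(\omega)$ be a bounded centered random vector with invertible covariance $\Sigma$, and let $\psi(\omega)$ be a bounded scalar. Write $E_\theta$ for expectation under the law tilted by $e^{\langle\theta,\Phi\rangle}$. Near $0$, the map $\theta\mapsto\mu=E_\theta\Phi$ is invertible. We can therefore expand in the *mean* parameter:
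$$E_\theta\psi=\Gamma(\mu)=\sum_H\gamma_H\mu^H, \tag{4}$$
where $H$ ranges over multi-indices.

**Lemma 2.** *Let $\omega_1,\dots,\omega_J$ be i.i.d., let $T=\sum_k\psi(\omega_k)$, and let $d\le J$. Every polynomial $f$ of degree at most $d$ in $\sum_k\Phi(\omega_k)$ satisfies*
$$E(f-T)^2\ge ET^2-J^2\sum_{m=0}^d\frac{\|\Sigma\|^m}{J(J-1)\cdots(J-m+1)}\sum_{|H|=m}\gamma_H^2H!.$$

In our application, $H$ is a multigraph on the samples. The mean parametrization makes its low-degree vertices cancel or become small, and this produces the threshold.

Dual certificates for low-degree estimation appear in (Wein, 2023; Sohn & Wein, 2025). The cancellation is analogous to that in two-particle-irreducible and small-correlation expansions in physics (Cornwall et al., 1974; Sessak & Monasson, 2009).

### 5.4. The Threshold

The two bounds meet in the same model.

**Theorem 3.** *Consider the linear-Gaussian model with $\sigma=O(1)$, $D\ge K\log^CK$, and i.i.d. frequencies from a prior of order $\beta\le4/3$. Let $p=8/(4+\beta)$ and fix $\delta>0$.*

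1. *With $N=\lceil K^p\log^CK\rceil$ samples, $Z$ is recovered in polynomial time with probability $1-o(1)$.*
2. *With $6\le N\le K^{p-\delta}$ samples, every polynomial $f$ of degree at most $K^{\delta/6}$ has $E(f(X)-T)^2\ge ET^2-o(1)$.*

*For IBP$(\alpha)$, part 2 holds with $p=8/5$ and $\alpha$ in place of $K$. So does part 1, if features of frequency below $1/(\alpha\log\alpha)$ are removed from the model and the number of remaining features is given.*

The removed features occur in an expected fraction of at most $1/\log\alpha$ of the samples.

## 6. Discussion

Any distribution-free recovery method must in particular handle independent features. Theorem 2 is therefore evidence that the nearly linear sample complexity of (Yen et al., 2017) cannot be carried over from risk minimization to efficient recovery.

Theorem 2 is a statement about polynomials and does not rule out all polynomial-time algorithms. Algorithm 1 is not itself a polynomial. Lattice methods beat low-degree bounds in some noiseless problems (Zadik et al., 2022), although our bound also holds with noise. A nearly linear sample bound for a Fourier-based ICA algorithm is stated in (Vempala & Xiao, 2015). It requires fourth cumulants bounded away from zero, which fails for Beta priors and the IBP. That claim is in tension with the low-degree evidence here and in (Auddy & Yuan, 2023), and we have not verified it.

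Our algorithm needs independence and the noise condition (3). The exponent in its running time is large, and we report no experiments.

## 7. Appendix

### 7.1. Concentration Tools

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^2K}$. The symbol $L$ denotes a factor $\log^{O(1)}K$, which may change from line to line but whose exponent does not depend on $C_1$.

We use the matrix Bernstein inequality (Tropp, 2012). Let $Y_i$ be independent centered $p\times p'$ matrices with $\|Y_i\|\le R$. Suppose that $\sum EY_iY_i^T$ and $\sum EY_i^TY_i$ both have norm at most $V$. Then
$$P\Big(\big\|\textstyle\sum_iY_i\big\|\ge t\Big)\le(p+p')\exp\Big(\frac{-t^2}{2V+2Rt/3}\Big).$$
For Gaussian series the same bound holds with $R=0$. In polynomial dimensions, the sum thus has norm at most $C(\sqrt V+R)\log^2K$ w.o.p.

**Lemma 3.** *Let $y$ be a random vector with $Eyy^T\preceq CI$, and let $F(y)$ be a symmetric matrix. Suppose that w.o.p. $\|y\|\le R$ and $\|F(y)\|\le b$, where $1\le R\le\sqrt n$. Suppose also that the dimensions, $n$, $1/b$ and $E\|y\|^4\|F(y)\|^2$ are at most $K^{O(1)}$. Then for $n$ independent copies, w.o.p.,*
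$$\Big\|\frac1n\sum_iy_iy_i^T\otimes F(y_i)-E\,yy^T\otimes F(y)\Big\|\le\frac{LbR}{\sqrt n}.$$

*Proof.* Replace a summand by zero if either bound fails. W.o.p. this changes no summand, and by Cauchy–Schwarz it changes the mean by $K^{-\omega(1)}$. A truncated summand has norm at most $R^2b$, and its expected square is at most $R^2b^2\,Eyy^T\otimes I$. Apply Bernstein's inequality. □

### 7.2. Proof of Lemma 1

The matrix $S$ is feasible for the semidefinite program, since it gives $EG^2=\sum_k\lambda_ko_ko_k^T\preceq I$. Hence $Q$ exists and $\|Q-S\|\le2\eta$.

Suppose $u$ is kept. Then $\|S(uu^T)-\lambda uu^T\|_F\le C\eta$ with $\lambda\ge1/2$. In the basis $(o_k)$, the matrix $S(uu^T)$ is diagonal with entries $\lambda_ku_k^2$. The off-diagonal entries therefore give $1-\sum_ku_k^4\le C\eta^2$, so $u_k^2\ge1-C\eta^2$ for some $k$. The $k$th diagonal entry gives $\lambda_k\ge\lambda-C\eta\ge1/3$. The inner product test prevents repetition.

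Now fix $k$ with $\lambda_k\ge1/2$, and let $g$ be $o_k^TGo_k$ divided by its standard deviation. Gaussian regression gives $G=gR+G'$, where $G'$ is independent of $g$ and
$$\|R-\sqrt{\lambda_k}\,o_ko_k^T\|_F\le C\eta,\qquad EG'^2=EG^2-R^2\preceq I.$$
Thus $\|G'\|\le3\sqrt{\log K}$ with probability at least $1/2$. Independently, $g\ge100\sqrt{\log K}$ with probability $K^{-O(1)}$.

When both events occur, $G/g$ is within $0.04$ of $\sqrt{\lambda_k}\,o_ko_k^T$, so $\langle u_0,o_k\rangle^2\ge0.9$. Then $S(u_0u_0^T)$ has top eigenvector $o_k$, with eigengap at least $0.35$. Hence $u=\pm o_k+O(\eta)$, and $u$ is kept unless $k$ was found earlier. Enough repetitions and a union bound finish the proof. □

### 7.3. Proof of Theorem 1

Set $\eta=\log^{-3}K$. By (2) and (3), $N_0\ge25N^*\ge25K^{3/2}$. We take $C_1$ large enough that $n/N_0$ dominates every factor $L$ below. All estimates hold w.o.p.

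**Step 0: preprocessing.** Let $A=W^T\mathrm{diag}(\sqrt{v_k})$, so that $\sigma_{\min}(A)\ge\sigma_{\min}(W)\sqrt v$. A centered batch, written in columns, is $A\mathbf C+\sigma\mathbf E$. Bernstein's inequality gives $\|\tilde c\|^2\le LK$. Lemma 3 with $F=1$ then gives $\|\mathbf C\mathbf C^T/n-I\|\le\eta$. Also $\|\mathbf E\|\le2(\sqrt n+\sqrt D)$.

If $\Pi$ projects onto the top $K$ left singular vectors of the batch, then $\|(I-\Pi)A\mathbf C\|\le2\sigma\|\mathbf E\|$. By (3), it follows that $\sigma_{\min}(\Pi A)\ge\sigma_{\min}(A)/2\ge\sigma/\eta$.

A second batch estimates the covariance of $\Pi x$ within a factor $1\pm\eta$, by Lemma 3 applied in coordinates where that covariance is the identity. After whitening, we may therefore assume that
$$x=\text{const}+Ac+e\in\mathbb R^K,$$
where the singular values of $A$ lie in $[1/2,2]$ and $e$ is Gaussian with covariance at most $C\eta^2I$.

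We now analyze one round, assuming inductively that the existing decoders are correct w.o.p. on fresh samples. We may then replace their outputs by the true features, since complementation does not affect a regression. Let $\mathcal R$ be the set of $j$ remaining features, and put
$$s=\max_{k\in\mathcal R}|s_k|,\qquad h^2=s^2+4\le K\log K,\qquad s_*^2=\max\{s^2,\tau\}.$$

**Step 1: regression.** The residual of a new sample is
$$r=\text{const}+A_{\mathcal R}c_{\mathcal R}+\Delta c_{\mathcal F}+e,\qquad \Delta=-\frac1n\sum_i(A_{\mathcal R}\tilde c_{\mathcal R,i}+\tilde e_i)\,\tilde c_{\mathcal F,i}^T\,\hat C^{-1},$$
where $\hat C$ is the empirical covariance of $\tilde c_{\mathcal F}$. Lemma 3, applied to the joint vector $(A_{\mathcal R}\tilde c_{\mathcal R}+\tilde e,\ \tilde c_{\mathcal F})$, gives $\hat C\succeq I/2$ and
$$\|\Delta\|^2\le LK/n. \tag{5}$$
Moreover, if $P'$ has $p$ rows and bounded norm, and is independent of this batch, then
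$$\text{every column of }P'\Delta\text{ has squared norm at most }L(p+h^2)/n. \tag{6}$$
To see this, condition on the vectors $\tilde c_{\mathcal F,i}$. Column $k$ equals $\sum_ia_iP'(A_{\mathcal R}\tilde c_{\mathcal R,i}+\tilde e_i)$, where $\sum_ia_i^2=(\hat C^{-1})_{kk}/n\le2/n$. This is a Gaussian vector plus independent centered vectors of norm at most $Ch/\sqrt n$, with total variance at most $Cp/n$. Bernstein's inequality gives (6).

**Step 2: whitening.** By (5) and Lemma 3, the empirical covariance of the residual is within $C\eta$ of $A_{\mathcal R}A_{\mathcal R}^T$. Hence $\|P\|\le3$, and the square matrix $B_{\mathcal R}=PA_{\mathcal R}$ is within $C\eta$ of an orthogonal matrix. Call its columns $o_k$, for $k\in\mathcal R$.

After the second regression, $y=\sum_kb_k\tilde c_k+P\tilde e$, where the $b_k$ are the columns of $B_{\mathcal R}$ and $B_{\mathcal F}=P\Delta$. Its covariance is $\Sigma_y=I+O(\eta)$. Put $\rho^2=\sqrt j+h^2$. From (5), (6) and $n\ge LK^{3/2}$ we get
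$$\max_k\frac{\|b_k\|^2}{v_k}\le C\rho^2,\qquad \Lambda:=\|B_{\mathcal F}\|^2\max_{k\in\mathcal F}|s_k|\|b_k\|\le\frac{LK^2}{n^{3/2}}\le\eta\sqrt{\frac K{N_0}}\le\eta s_*. \tag{7}$$
Bernstein's inequality now gives, for an independent copy $y'$,
$$\|y\|^2\le L(j+h^2),\qquad|\langle b_k,y\rangle|\le L\rho\|b_k\|,\qquad|\langle y,y'\rangle|\le L\rho^2. \tag{8}$$
For the last bound, condition on a $y'$ satisfying the first two. The variance is then at most $L\rho^4$, and each non-Gaussian summand is at most $L\rho^2$.

**Step 3: third moments.** Let $S_3=\frac16\sum_{k\in\mathcal R}s_k^2(o_k\otimes o_k)(o_k\otimes o_k)^T$. We claim that
$$\|\hat S_3-S_3\|\le C\eta s_*^2. \tag{9}$$
Independence gives
$$E\hat S_3=\frac16\sum_{k,l}s_ks_l\langle b_k,b_l\rangle(b_k\otimes b_l)(b_k\otimes b_l)^T.$$
A matrix of the form $(B\otimes B')\,\mathrm{diag}(a)\,(B\otimes B')^T$ has norm at most $\|B\|^2\|B'\|^2\|a\|_\infty$. So the terms with $k,l\in\mathcal R$ sum to $S_3+O(\eta s^2)$. By (7), the other terms contribute at most $C(s\Lambda+\Lambda^2)\le C\eta s_*^2$.

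For the fluctuation, let $\zeta^2=\rho^2(j+h^2)/n$. Since
$$\rho^2(j+h^2)\le Cj^{3/2}+Ls^2K\le LN_0s_*^2,$$
we have $L\zeta\le\eta s_*$. Define
$$\hat M(y)=\frac1n\sum_l\langle y,y_l'\rangle y_l'y_l'^T,\qquad M(y)=E[\hat M(y)\mid y]=\frac1{\sqrt6}\sum_ks_k\langle b_k,y\rangle b_kb_k^T.$$
By (7) and (8), $\|M(y)\|\le L\rho(s+\Lambda)\le L\rho s_*$. We apply Lemma 3 three times.

1. Conditionally on $y$, take $F(y')=\langle y,y'\rangle$. This gives $\|\hat M(y)-M(y)\|\le L\rho\zeta$, so $\|\hat M(y)\|\le L\rho s_*$.
2. Conditionally on the second batch, take $F=\hat M$. This shows that $\hat S_3$ is within $Ls_*\zeta$ of $\frac1n\sum_lM(y_l')\otimes y_l'y_l'^T$.
3. Take $F=M$. This shows that the last average is within $Ls_*\zeta$ of $E\hat S_3$.

The conditional applications are valid by Markov's inequality: an event that holds w.o.p. also does so conditionally, outside a negligible set of conditions. This proves (9).

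If $\|\hat S_3\|\ge\tau$, then (9) forces $s^2\ge\tau$. Lemma 1 therefore applies with tolerance $C\eta$ and $\lambda_k=s_k^2/s^2$.

**Step 4: fourth moments.** Suppose instead that $\|\hat S_3\|<\tau$. Then (9) gives $s^2\le12\tau<1$.

We claim that $j^2\le N^*$. This is clear if $j^{3/2}<K$. Otherwise $\epsilon_j^2\le s^2\le24j^{3/2}/N_0$, so $j^{3/2}/\epsilon_j^2>N^*$, and the claim follows from (2).

Next,
$$Eqq^T=2\Pi_{\rm sym}(\Sigma_y\otimes\Sigma_y)+\sum_k\frac{s_k^2-2}2(b_k\otimes b_k)(b_k\otimes b_k)^T.$$
The terms in $\mathcal F$ have total norm at most $\|B_{\mathcal F}\|^4K\log K\le LK^3/n^2\le\eta$. By (8), $\|q\|\le Lj$, so Lemma 3 bounds the sampling error by $Lj/\sqrt n\le\eta$. Hence $\hat S_4$ is within $C\eta$ of
$$\sum_{k\in\mathcal R}(1-s_k^2/2)(o_k\otimes o_k)(o_k\otimes o_k)^T.$$
All these weights lie in $[1/2,1]$, so Lemma 1 finds every remaining feature.

**Step 5: decoding.** In either case, an extracted direction is $u=\pm o_k+O(\eta)$ with $1/v_k\ge h^2/3$. After the third regression,
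$$u^TPr=\text{const}\pm c_k+\text{error}.$$
The error is a Gaussian plus independent centered terms, and by (5) its variance is at most $C\eta^2$. Terms from $\mathcal R$ are bounded by $C\eta h$. Terms from $\mathcal F$ are bounded by $Lh\sqrt{K/n}\le\eta h$, using (6) with $p=1$. So the error is at most $C\eta h\log^2K=o(h)$.

The two values of $c_k$ differ by at least $h/\sqrt3$. Both occur in a batch, since $nv_k\ge\log^2K$. The midpoint threshold therefore decodes $z_k$ or $1-z_k$ w.o.p., which completes the induction.

**Step 6: termination.** Each third-moment round at least halves $s^2$, and occurs only when $K/N_0\le s^2\le K\log K$. A fourth-moment round ends the algorithm. There are thus $O(\log K)$ rounds, which use $O(n\log K)\le N/3$ samples.

A union bound makes all decoders correct on all samples not used to train them. Two distinct features agree with probability at most $1-v$, and likewise disagree with probability at most $1-v$. Their columns on the third part are therefore distinct even up to complementation, so the alignment is correct. □

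### 7.4. Proof of Proposition 1

A nonzero multilinear polynomial of degree $m$ in $z$ is nonzero with probability at least $\pi_0^m$. Indeed, after fixing all variables outside a top-degree monomial, some assignment to the remaining $m$ variables gives a nonzero value.

Taking $m=1$ and applying a Chernoff bound, the first $N/2$ samples contain an affine basis with probability $1-e^{-cK}$. Enumerate the $2^{K+1}$ affine functions $f$ that are binary on this basis. Unless $f$ is one of $0,1,z_k,1-z_k$, the function $f(f-1)$ is a nonzero multilinear polynomial of degree at most 2. Such an $f$ is binary on all remaining samples with probability at most $(1-\pi_0^2)^{N/2}$. A union bound finishes the proof. □

### 7.5. Proof of Lemma 2

Write the degree-$m$ part of (4) as $\langle\Gamma_m,\mu^{\otimes m}\rangle$ with $\Gamma_m$ symmetric. Then $\|\Gamma_m\|_F^2=\sum_{|H|=m}\gamma_H^2H!/m!$. Define
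$$U_m=\binom Jm^{-1}\sum_{k_1<\dots<k_m}\langle\Gamma_m,\Phi(\omega_{k_1})\otimes\dots\otimes\Phi(\omega_{k_m})\rangle,\qquad\phi=J\sum_{m=0}^dU_m.$$
If every $\omega_k$ is tilted by $\theta$, then $E_\theta U_m=\langle\Gamma_m,\mu^{\otimes m}\rangle$ and $E_\theta T=J\Gamma(\mu)$. Since $\mu=O(\|\theta\|)$, it follows that
$$E\Big[(T-\phi)\exp\big\langle\theta,\textstyle\sum_k\Phi(\omega_k)\big\rangle\Big]=O(\|\theta\|^{d+1}).$$
Differentiating at $0$ shows that $T-\phi$ is orthogonal to $f$. Hence
$$E(f-T)^2=ET^2+Ef^2-2Ef\phi\ge ET^2-E\phi^2.$$
As $\Phi$ is centered, terms indexed by different subsets of $\{1,\dots,J\}$ are orthogonal. Therefore
$$E\phi^2\le J^2\sum_{m=0}^d\binom Jm^{-1}\|\Sigma\|^m\|\Gamma_m\|_F^2,$$
which is the stated bound. □

### 7.6. Proof of Theorem 2

**Step 1: reduction to $ZZ^T$.** Given $Z$, the columns of $X$ are independent $N(0,ZZ^T+\sigma^2I)$ vectors. By Wick's formula, $E[f(X)\mid Z,\pi]$ is a polynomial of degree at most $d$ in $ZZ^T$. By Jensen's inequality, its error is no larger than that of $f$.

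Condition on $J$ and on the features that are not balanced. The balanced features are then i.i.d. Put $\epsilon=\frac12N^{-1/8}$, and describe one such feature by $\omega=(u,\chi_1,\dots,\chi_N)$, where $u=\xi/\epsilon\in[-1,1]$ and $\chi_a=2Z_{ak}-1$. Given $u$, the signs $\chi_a$ are independent with mean $\epsilon u$.

By (1), $ct^\beta\le P(|u|\le t)\le Ct^\beta$ for $t\in(0,1]$, uniformly in $\epsilon$. The same holds for the IBP with $\beta=1$. The laws satisfying these bounds form a weakly compact set, and each has infinite support. Hence the second-moment matrix of $(1,u,u^2)$ has least eigenvalue at least a constant $\kappa>0$.

We embed the model in a larger family, in which $\chi_a$ has conditional mean $t_au$. The actual model has all $t_a=\epsilon$. Let $g_a=\chi_a-t_au$ and $\psi=g_1\cdots g_6$. Let $\Phi$ have the coordinates
$$g_ag_b\ \ (a<b),\qquad g_a,\qquad ug_a,\qquad u-Eu,\qquad u^2-Eu^2. \tag{10}$$
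Since $g_a^2=1-2t_aug_a-t_a^2u^2$, these coordinates and the constant $1$ span all polynomials of degree at most 2 in $(u,\chi)$. Thus $ZZ^T$ is an affine function of $\sum_k\Phi(\omega_k)$, and it remains to bound the coefficients in Lemma 2.

**Step 2: a uniform bound on the coefficients.** Allow complex $t_a$ with $|t_a|<1/2$. Expectations over $\chi_a$ are then sums with weights $(1\pm t_au)/2$, whose moduli add up to at most $3/2$.

A product of $m$ coordinates of $\Phi$ involves at most $2m$ signs, so its expectation has modulus at most $C^m$. The expectation is zero if some $g_a$ occurs exactly once. Consequently, for fixed $e_1,\dots,e_m$, at most $C(m+1)^2$ indices $e$ have $E[\Phi_e\Phi_{e_1}\cdots\Phi_{e_m}]\ne0$.

Expanding the exponential, we find that on a complex ball $\|\theta\|_1\le c$,
$$|Ee^{\langle\theta,\Phi\rangle}-1|\le\tfrac12,\qquad\|E_\theta\Phi\|_1\le C,\qquad|E_\theta\psi|\le C.$$
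The constants do not depend on $N$ or $t$.

The matrix $\Sigma=E\Phi\Phi^T$ is block diagonal, with bounded blocks of three kinds:

- The block of $g_ag_b$ is $E(1-t_a^2u^2)(1-t_b^2u^2)$, which is within $9/16$ of $1$.
- The block of $(g_a,ug_a)$ has Hermitian part at least $\frac34\kappa I$.
- The block of the last two coordinates is at least $\kappa I$.

So $\|\Sigma\|\le C$, and $\Sigma^{-1}$ has norm at most $C$ on $\ell_1$.

Write $E_\theta\Phi=\Sigma\theta+R(\theta)$. On a smaller ball, Cauchy's estimate bounds the derivative of $R$ by $C\|\theta\|_1$ as an operator on $\ell_1$. Hence, for $\|\mu\|_1\le c_1$, the map $\theta\mapsto\Sigma^{-1}(\mu-R(\theta))$ is a contraction of a fixed small ball. Its iterates converge uniformly, so its fixed point is holomorphic in $(\mu,t)$. Thus $\Gamma$ is holomorphic and bounded by $C$ on this domain.

For $|H|=m\ge1$, apply Cauchy's estimate with radius $c_1H_e/m$ in each coordinate $e$ in the support of $H$. This gives $|\gamma_H|\le C(m/c_1)^m/\prod_eH_e^{H_e}$, and therefore
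$$|\gamma_H(t)|^2H!\le(Cm^2)^m\qquad\text{whenever all }|t_a|<1/2. \tag{11}$$

**Step 3: cancellation at vertices of low degree.** Let $\deg a$ be the number of coordinates in $H$ that contain $g_a$, counted with multiplicity. We prove three statements.

- (i) If $a\le6$ and $\deg a=0$, then $\gamma_H=0$.
- (ii) If $a>6$ and $\deg a=1$, then $\gamma_H=0$.
- (iii) If $a>6$ and $\deg a\in\{2,3\}$, then $\gamma_H$ is divisible by $t_a^{4-\deg a}$.

Fix $a$. Split $\theta=(\theta',\theta'')$ and $\mu=(\mu',\mu'')$, where double primes mark the coordinates containing $g_a$.

If $\theta''=0$, then $\mu''=0$, and $\theta'\mapsto\mu'$ is the locally invertible mean map of the model without sample $a$. By uniqueness of the inverse, $\mu''=0$ implies $\theta''=0$. Hence $\theta''=O(\|\mu''\|)$ near the origin. For $a\le6$, the condition $\theta''=0$ also gives $E_\theta\psi=0$. This proves (i).

Now let $a>6$, and let $\Gamma^-$ be the function (4) for the model without sample $a$. The part of the tilt containing $g_a$ is $e^{g_a\ell}$, where $\ell$ is linear in $\theta''$ and affine in $u$ and the other signs. Summing over $\chi_a$ replaces it by
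$$1+\tfrac12(1-t_a^2u^2)\,\ell^2+O(\|\theta''\|^3). \tag{12}$$
Both $\mu'$ and $E_\theta\psi$ are expectations of functions that do not involve $\chi_a$. Since (12) has no linear term, $\Gamma(\mu)=\Gamma^-(\mu')+O(\|\mu''\|^2)$. This proves (ii).

Suppose that $t_a=0$. The quadratic term in (12) is then $\ell^2/2$, a polynomial of degree at most 2 in $u$ and the other signs. By the spanning property of (10), it is a constant plus a linear combination of the remaining coordinates of $\Phi$. Up to $O(\|\theta''\|^3)$, the factor (12) therefore only shifts $\theta'$ and changes the normalization.

In the model without sample $a$, the identity $E_{\theta'}\psi=\Gamma^-(\mu')$ holds for every small $\theta'$, including the shifted one. Hence $\Gamma(\mu)=\Gamma^-(\mu')+O(\|\mu''\|^3)$. So a coefficient with $\deg a=2$ vanishes at $t_a=0$.

Finally, the substitution $(\chi_a,t_a)\mapsto(-\chi_a,-t_a)$ negates $g_a$ and preserves both the weights and $\psi$. Thus $\gamma_H$ is even in $t_a$ when $\deg a=2$, and odd in $t_a$ when $\deg a=3$. This proves (iii).

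**Step 4: summation.** Let $\gamma_H\ne0$ and $|H|=m$. Let $V$ be the set of indices $a>6$ with $\deg a>0$. By (i) and (ii), we have $m\ge3$, $|V|\le m$ and $\sum_{a\in V}\deg a\le2m-6$.

Apply the Schwarz lemma in each variable $t_a$, using (11) and (iii). At the actual parameters, where $2t_a=N^{-1/8}$, this gives
$$\gamma_H^2H!\le(Cm^2)^m\prod_{a\in V}N^{-(4-\deg a)_+/4}\le(Cm^2)^m\,N^{-|V|}\,N^{(m-3)/2}.$$
Each such $H$ arises from a pattern on the indices $\{1,\dots,m+6\}$ by relabeling $V$, in at most $N^{|V|}$ ways. A pattern is a multiset of $m$ out of at most $Cm^2$ coordinates, so there are at most $(Cm)^m$ patterns. Hence
$$\sum_{|H|=m}\gamma_H^2H!\le(Cm^3)^mN^{(m-3)/2}.$$
For $J\ge2d$, Lemma 2 bounds the conditional improvement over the estimate $0$ by
$$J^2\sum_{m=3}^d\Big(\frac{C_2m^3}J\Big)^mN^{(m-3)/2}=\frac1J\sum_{m=3}^d(C_2m^3)^3\Big(\frac{C_2m^3\sqrt N}J\Big)^{m-3}$$
for a constant $C_2\ge1$. This is at most $C/J$ whenever $J\ge2C_2d^3\sqrt N$.

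The count $J$ is binomial, or Poisson for the IBP, with mean $\bar J\asymp KN^{-\beta/8}$. The hypothesis of the theorem ensures that $\bar J\ge4C_2d^3\sqrt N$. The event $J<\bar J/2$ has probability at most $e^{-\bar J/8}$, and on it the conditional improvement is at most $E[T^2\mid J]\le J$. The total improvement is thus at most $C/\bar J+\bar Je^{-\bar J/8}\le C'/\bar J$. □

### 7.7. Proof of Theorem 3

By (1), $v\ge1/(K\log K)$ with probability $1-O(1/\log K)$. A Gaussian $W$ with $D\ge K\log^CK$ has $\sigma_{\min}(W)\ge\sqrt D/2$ with probability $1-o(1)$. The noise condition in (3) therefore holds when $C$ is large.

Chernoff bounds at dyadic values of $t$ show that, with probability $1-o(1)$,
$$\#\{k:|\xi_k|\le t\}\le CKt^\beta+\log^2K\qquad\text{for all }t\in(0,1]. \tag{13}$$
So $\epsilon_j\ge c(j/K)^{1/\beta}$ for $j\ge2\log^2K$. Put $j_0=K^{4/(4+\beta)}$. For $j\le j_0$ we have $j^2\le K^p$. For $j\ge j_0$,
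$$\frac{j^{3/2}}{\epsilon_j^2}\le CK^{2/\beta}j^{3/2-2/\beta}\le CK^{2/\beta}j_0^{3/2-2/\beta}=CK^p,$$
where the second inequality uses $\beta\le4/3$. Hence $N^*(\pi)\le CK^p$, and Theorem 1 gives part 1.

The truncated IBP has $K=(1+o(1))\alpha\log\alpha$ features with probability $1-o(1)$. With the same probability, it satisfies $v\ge1/(K\log K)$ and (13) with $\beta=1$. The same argument therefore applies.

For part 2, we have $K/N^{1/p}\ge K^{\delta/p}$. Since $p<2$, this exceeds $Cd^3$ for $d=\lceil K^{\delta/6}\rceil$ and large $K$. Also $EJ\to\infty$. Theorem 2 completes the proof, for both the i.i.d. prior and the IBP. □
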